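# How fast can an index criterion be made to decrease? Approximation thresholds that reverse the boosting ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Top-down induction grows a classifier by decreasing an index criterion. On learning samples that encode Set Cover, Nock and Nielsen ranked the usual criteria by the rate of decrease that can be guaranteed. They recovered the order suggested by boosting: Matsushita error, then entropy, then Gini index.

We ask how closely an efficient algorithm can approach the best rate *available on the given sample*, and find the opposite order. With $m$ positive examples, and unless $P=NP$, the approximation threshold for the best geometric rate is $4$ for Gini index, $(0.2984\ldots)\ln m$ for entropy and $\frac12\ln m$ for Matsushita error. The ordinary top-down algorithm attains all three. These values are instances of a formula that covers every criterion with regular behaviour near zero, and that also yields intermediate thresholds such as $2\sqrt{\ln m}$. The reversal persists when the decrease is required at every single step.

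*Keywords:* Decision trees; Index criteria; Set Cover; Hardness of approximation

## 1. Introduction

Decision tree learners such as CART and C4.5 [2,14] start from a single leaf and repeatedly make the split that most reduces a concave upper bound on the training error, called an index criterion. Kearns and Mansour [9] analysed this scheme as a boosting algorithm. Their guarantee is strongest for Matsushita error, weaker for entropy and weakest for Gini index.

Nock and Nielsen [13] compared the same criteria from the side of complexity theory. Their samples have one negative example and $m$ positive ones, and encode a Set Cover instance with optimum $c^*$. They showed that every top-down step reduces the three criteria by fractions of order at least $1/c^*$, $1/(c^*\log m)$ and $1/(c^*m)$ respectively, and that these orders cannot be improved.

These fractions say little about the computational difficulty of minimizing each criterion. If all sets have size $m/c^*$, the first split reduces Gini index by a fraction $O(1/(c^*m))$, however much time is spent choosing it. To isolate the cost of computation, one should compare an algorithm with the best sequence of splits for the same sample and the same criterion. To our knowledge, this comparison has not been made. We determine its outcome for a large class of criteria. Among the three usual ones, Gini index is the easiest and Matsushita error the hardest.

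The closest earlier results concern the greedy algorithm for Set Cover. Its ratio $(1+o(1))\ln m$ for the size of a cover [4] is optimal, by work of Feige [6], Moshkovitz [10], and Dinur and Steurer [5]. Feige, Lovász and Tetali [7] proved that $4$ is the threshold for the average time at which an element is covered. For the $\ell_p$ norm of these times, Golovin et al. [8] found the order of the threshold, and Bansal et al. [1] found its value $(p+1)^{1+1/p}$ for fixed $p$. Cardinal and Dumeunier [3] treated means of the part sizes, and Rubinstein and Zhao [15] showed that greedy is optimal for maximum coverage under any fixed distribution of budgets.

We borrow from [7,15] the idea of juxtaposing copies of Feige's instance at different scales, and our constant thresholds are the same numbers as in [1]. The exact results of [1,7,15] involve a bounded range of scales, where an error of a small constant fraction of the universe is harmless. For entropy and Matsushita error, the number of uncovered elements has to be controlled over a polynomial range. We do this on both the hardness side and the algorithmic side, and it leads to new thresholds.

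Section 2 defines the rates and the quantities that govern them. Section 3 builds the hard samples. Section 4 proves the hardness theorem and then the algorithmic bounds. Section 5 treats other criteria and other formulas, and Section 6 concludes.

## 2. The index and its rates of decrease

An *index function* $I$ is continuous and strictly concave on $[0,1]$, differentiable on $(0,1)$ and symmetric about $\frac12$, with $I(0)=0$ and $I(\frac12)=1$. The index of a decision tree $f$ is
$$\boldsymbol I(f)=\sum_{\text{leaves }l}\hat p_l\, I(\hat q_l),$$
where $\hat p_l$ is the fraction of the sample reaching $l$, and $\hat q_l$ is the proportion of positive examples there. Gini index, entropy and Matsushita error correspond to
$$4z(1-z),\qquad -z\log_2z-(1-z)\log_2(1-z),\qquad 2\sqrt{z(1-z)}.$$

A *run* is a sequence of trees $f_0,\dots,f_K$. The tree $f_0$ is a single leaf, each later tree splits one leaf of its predecessor on a variable, and $f_K$ is the first tree of index zero. The *geometric rate* and the *stepwise rate* of the run are
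$$\bar\rho=\min_{t\ge1}\Big(1-\big(\boldsymbol I(f_t)/\boldsymbol I(f_0)\big)^{1/t}\Big),\qquad \rho^*=\min_{t\ge1}\Big(1-\boldsymbol I(f_t)/\boldsymbol I(f_{t-1})\Big).$$
Thus $\bar\rho$ is the largest $\rho$ such that $\boldsymbol I(f_t)\le(1-\rho)^t\boldsymbol I(f_0)$ for all $t$. The stepwise rate is the quantity bounded in [13], where it serves to obtain such an inequality. Clearly $\rho^*\le\bar\rho$.

Take a family of sets covering a universe of $m$ elements. Its *Set Cover sample* has one variable per set, the incidence vector of each element as a positive example, and the zero vector as the only negative example.

Fix one of the two rates. An algorithm has *ratio* $R(m)$ if, on every such sample, its run has rate at least $1/R(m)$ times the optimum. We call $R(m)$ the *threshold* if both of the following hold for every $\varepsilon>0$:

- some polynomial-time algorithm has ratio $(1+\varepsilon)R(m)$ for all large $m$;
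- unless $P=NP$, none has ratio $(1-\varepsilon)R(m)$ for all large $m$.

Only the leaf of the negative example can be impure. It holds the elements not covered by the sets tested on its path. If there are $x$ of them, the index is $g(x)/(m+1)$, where
$$g(x)=(1+x)\,I\big(1/(1+x)\big).$$
This function is concave and strictly increasing, with $g(0)=0$. Hence the top-down algorithm **TD**, which makes the split of largest decrease, always picks a set covering the most uncovered elements [13].

Put
$$\chi(x)=\frac{xg'(x)}{g(x)},\qquad \tau(x)=\ln\frac{g(m)}{g(x)}=\int_x^m\chi(y)\,\frac{dy}y .$$
By concavity, $\chi(x)/x$ is decreasing, and covering $d$ out of $x$ elements gives a relative decrease
$$1-g(x-d)/g(x)\ \ge\ \chi(x)\,d/x. \tag{1}$$

We call $I$ *regular* if $\chi(x)\sim\phi(\ln x)$ as $x\to\infty$, for some continuous, non-increasing, log-convex $\phi:[0,\infty)\to(0,\infty)$. The slope of $\ln\phi$ then increases to a limit $-\beta\le0$. Uniformly for bounded $s$,
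$$\phi(v-s)/\phi(v)\to e^{\beta s}\qquad(v\to\infty). \tag{2}$$
The three usual criteria are regular:

| Criterion | $g(x)$, up to a constant factor | $\phi(v)$ | $\beta$ |
|---|---|---|---|
| Gini | $x/(1+x)$ | $e^{-v}$ | $1$ |
| Entropy | $\ln(1+x)+x\ln(1+1/x)$ | $1/(1+v)$ | $0$ |
| Matsushita | $\sqrt x$ | $1/2$ | $0$ |

From now on $I$ is regular, and we assume that $I$ and $\phi$ can be evaluated to any precision in polynomial time.

Let $U=\ln m$ and $\sigma(u)=\int_{U-u}^U\phi(v)\,dv$ for $0\le u\le U$. The function $\sigma$ is increasing and convex. Uniformly in $m$,
$$\tau(me^{-u})\sim\sigma(u)\qquad\text{as } me^{-u}\to\infty. \tag{3}$$
For $0<b\le U$, define
$$F(b)=\frac1{\sigma(b)}\int_0^b\sigma(u)\,du,\qquad \Lambda(m)=\sup_bF(b),\qquad \Lambda^*(m)=\sup_b\frac{\sigma(b)}{\sigma'(b)} .$$
We shall prove that the threshold for the geometric rate is
$$R_I(m)=\begin{cases}(1+1/\beta)^{1+\beta}&\text{if }\beta>0,\\ \Lambda(m)&\text{if }\beta=0.\end{cases} \tag{4}$$

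**Lemma 1.** (i) $\Lambda\le\frac12\ln m$ *and* $\Lambda^*\le2\Lambda$.
(ii) $F((1-\varepsilon)b)\ge(1-\varepsilon)^2F(b)$ *for* $0<\varepsilon<1$.
(iii) *If $\beta=0$, then $\Lambda$ and $\Lambda^*$ tend to infinity with $m$.*

**Proof.** On $[0,b]$, the function $\sigma$ lies below its chord and above its tangent at $b$. So $\sigma(b)^2/(2\sigma'(b))\le\int_0^b\sigma\le b\sigma(b)/2$, which gives (i).

For (ii), integration by parts shows that $F(b)$ is the mean of $s\in[0,b]$ under a density proportional to $p(s)=\phi(U-b+s)$. Since $p$ is non-increasing,
$$\int_0^{(1-\varepsilon)b}sp(s)\,ds\ge(1-\varepsilon)^2\int_0^bsp(s)\,ds .$$
Restricting the density to $[0,(1-\varepsilon)b]$ therefore leaves a mean of at least $(1-\varepsilon)^2F(b)$. To obtain $F((1-\varepsilon)b)$, we reweight by $p(s+\varepsilon b)/p(s)$. This factor is non-decreasing by log-convexity, so it cannot lower the mean.

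For (iii), fix $b$. By (2), $F(b)\to b/2$ and $\sigma(b)/\sigma'(b)\to b$. □

The next lemma is the usual averaging argument for greedy covering.

**Lemma 2.** *Suppose some run has $\bar\rho\ge1-e^{-r}$, and let $0<\eta<1$. Given any $x\ge1$ elements and any integer $j\ge\tau(\eta x)/r$, some set contains at least $(1-\eta)x/j$ of these elements.*

**Proof.** After $j$ steps, or at its end if it is shorter, the run leaves at most $\eta x$ elements of the universe uncovered. So at most $j$ sets cover at least $(1-\eta)x$ of the given elements. □

## 3. Samples that are hard at every scale

We rely on two published results.

A *projection game* is a bipartite graph with sides $A,B$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labelling satisfies $e$ if $\pi_e$ sends the label of its end in $A$ to that of its end in $B$. The *value* is the largest fraction of edges satisfied by a labelling.

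**(A)** For every constant $c$, SAT reduces in polynomial time to bi-regular projection games of size $N$ with at most $N$ labels. The value is $1$ for satisfiable formulas and at most $(\ln N)^{-c}$ otherwise. This is [5, Corollary 1.4], which builds on [11], in the bi-regular form used in [10].

An *$\ell$-pattern* prescribes values in $\mathbb Z_D$ at $\ell$ distinct points. A map *avoids* it if it differs from the prescribed value at each of these points.

**(B)** For fixed $D$ and any $2\le\ell\le L$, there is a family of $(D/(D-1))^\ell\,\ell^{O(\log\ell)}\log L$ maps $[L]\to\mathbb Z_D$ in which every $\ell$-pattern is avoided by some map. It can be listed in time polynomial in this bound and $L$. These are the anti-universal sets of [12].

The next lemma adapts Feige's reduction [6,10]. By mixing families of all orders $\ell$, we make one instance hard for all budgets at once.

**Lemma 3.** *Fix $0<\delta<1$. From any sufficiently long SAT formula $\psi$, one can compute in polynomial time polynomially bounded integers $k$ and $P\ge|\psi|$, and a set system $G_n$ on $n$ elements for every multiple $n\le P^{\lceil1/\delta\rceil}$ of $P$, such that:*

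(a) *if $\psi$ is satisfiable, then $k$ sets of size $n/k$ partition the universe;*

(b) *otherwise, for every $t$, any $t$ sets leave at least $(1-\delta)ne^{-(1+\delta)t/k}-n^\delta$ elements uncovered.*

**Proof.** Let $\gamma=\delta/10$, and let $D\ge4$ be a power of two with $D/((D-2)(1-2\gamma))\le1+\delta$. Take the game from (A) with $c=3$ and $N\ge|\psi|$, and put $k=|A|$.

A *block* is a vertex of $B$ together with a tuple $(e_i)_{i\in\mathbb Z_D}$ of edges at that vertex, repetitions allowed. There are $N_0=N^{O(1)}$ blocks. Let $P$ be $DN_0$ times a sufficiently large constant power of $N$, and let $n'=n/(DN_0)$.

We first build a list $\mathcal F$ of $n'$ maps $\Sigma\to\mathbb Z_D$ such that, for every $\ell$, each $\ell$-pattern is avoided by a fraction at least
$$(1-2\gamma)e^{-\ell/(D-2)}-n^{\delta-1} \tag{5}$$
of the list.

Compose a universal hash family $\Sigma\to[\ell^2]$, of size $(N\ell)^{O(1)}$, with the family (B) for $L=\ell^2$, and call the result $\mathcal F_\ell$. At least half of the hash functions are injective on any given $\ell$ points. So each $\ell$-pattern is avoided by a fraction at least $e^{-\ell/(D-1)}\ell^{-O(\log\ell)}$ of $\mathcal F_\ell$. For $\ell$ above a constant $\ell_0\ge2$, this fraction is at least $(2\ell^2/\gamma)e^{-\ell/(D-2)}$, and $|\mathcal F_\ell|\le N^{O(1)}e^{\ell/(D-2)}/\ell^2$.

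For each $\ell_0<\ell\le(1-\delta)(D-2)\ln n$, put into $\mathcal F$ as many whole copies of $\mathcal F_\ell$ as fit in $\gamma n'/\ell^2$ places. By the choice of $P$ at least one copy fits, so at least half of these places are filled. This gives (5) for these $\ell$ and uses at most $\gamma n'$ places in all. Fill at least $(1-2\gamma)n'$ further places with copies of an $\ell_0$-wise independent family of size $N^{O(1)}$, and fill the rest arbitrarily. This gives (5) for $\ell\le\ell_0$. For all other $\ell$, the bound (5) is negative.

The elements of $G_n$ are the triples (block, $f$, $s$) with $f\in\mathcal F$ and $s\in\mathbb Z_D$. There is one set for each $(v,\alpha)\in A\times\Sigma$. It contains a triple if, for some $i$, the edge $e_i$ ends at $v$ and $f(\pi_{e_i}(\alpha))+s=i$.

For (a), take the $k$ sets given by a labelling of value $1$. In each block, all projected labels coincide. So each element determines exactly one position $i$, and lies in exactly one chosen set. For a random element, the shift $s$ makes $i$ uniform and independent of the block. By bi-regularity, the $k$ sets have equal sizes.

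For (b), we may assume $t\le k\ln n$, since the bound is otherwise negative. Let $L_v$ be the set of labels chosen at $v\in A$. The *load* of a block is the sum of $|L_v|$ over the ends in $A$ of its $D$ edges. The mean load is $Dt/k$. Call a block *bad* if chosen labels at two different positions have the same projection.

Put $Q=D\ln n/\gamma=O(\ln N)$. By Markov's inequality, at most a fraction $\gamma$ of the blocks meet a list of size above $Q$. Let $p$ be the probability that two given positions of a random block have lists of size at most $Q$ with intersecting projections.

Label each $v\in A$ at random from $L_v$. Independently, label each vertex of $B$ by projecting a random chosen label along a random incident edge. (Empty lists give arbitrary labels.) This satisfies an expected fraction at least $p/Q^2$ of the edges, so $p\le Q^2(\ln N)^{-3}$. The fraction of bad blocks is thus at most $\gamma+D^2p\le2\gamma$.

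In a good block of load $\ell$, and for fixed $s$, an element is uncovered exactly when $f$ avoids a certain pattern on at most $\ell$ points. The good blocks have mean load at most $Dt/((1-2\gamma)k)$. By (5) and Jensen's inequality, at least $(1-2\gamma)^2ne^{-(1+\delta)t/k}-n^\delta$ elements are uncovered. □

We now juxtapose these systems, with sizes chosen so that covering each of them divides the index by about the same factor. Below, $\delta$ is a small constant, $\psi$ is sufficiently long, and the constants in $O(\delta)$ depend only on $I$. Set
$$m=P^{\lceil1/\delta\rceil},\qquad a=\delta\sigma'(0),\qquad \nu(u)=\frac{a\,me^{-u}}{\sigma'(u)} .$$
The function $\nu$ is decreasing, and $\nu(u)\le\delta me^{-u}$.

**Lemma 4.** *Let $b\ge1$ and $b'=b+\ln(1/\delta)\le U$ satisfy $\nu(b')\ge m^{2\delta}$. Put*
$$T=\int_0^b\sigma'(u)\ln\frac{\nu(u)}{\nu(b)}\,du,\qquad X=me^{-b}\Big(1+\frac{\sigma(b)}{\sigma'(b)}\Big).$$
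*One can build in polynomial time a set system on $m$ elements such that:*

(a) *if $\psi$ is satisfiable, some run has $\rho^*\ge(1-O(\delta))\,a/k$;*

(b) *otherwise, every run has*
$$\bar\rho\le(1+O(\delta))\,\frac ak\cdot\frac{\tau\big((1-O(\delta))X\big)}{T}.$$

**Proof.** Let $z_0=m$ and write $u_i=\ln(m/z_i)$. As long as $u_i\le b'$, let $n_i$ be $\nu(u_i)$ rounded up to a multiple of $P$, and let $z_{i+1}=z_i-n_i$. Suppose this stops at $z_J$. Take disjoint copies of $G_{n_0},\dots,G_{n_{J-1}}$, and one more set made of $z_J$ new elements.

Since $P\le m^\delta$, we have $n_i=(1+o(1))\nu(u_i)$. Hence
$$u_{i+1}-u_i=(1+O(\delta))\,a/\sigma'(u_i)=O(\delta).$$
By (2), $\sigma'$ varies by a factor $1+O(\delta)$ on $[u_i,u_{i+1}]$, and so
$$\sigma(u_{i+1})-\sigma(u_i)=(1+O(\delta))\,a. \tag{6}$$

For (a), cover the copies in order by their partitions, and finish with the extra set. A step in the $i$th copy covers $n_i/k$ out of at most $z_i$ elements. By (1), its relative decrease is at least $n_i\chi(z_i)/(kz_i)=(1-o(1))a/k$. The last step has relative decrease $1$.

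For (b), let $M$ be the number of indices with $u_i\le b$. Put $\lambda=\nu(b)$ and $W=\sum_{i<M}\ln(\nu(u_i)/\lambda)$. By (6) and the monotonicity of $\nu$,
$$M\ge(1-O(\delta))\,\sigma(b)/a,\qquad W\ge(1-O(\delta))\,T/a .$$
Let $t=\lfloor kW/(1+\delta)\rfloor$. As $T/a\ge b^2/(2\delta)$, we have $t\ge(1-O(\delta))kT/a$.

Consider any $t$ sets, of which $t_i$ belong to the $i$th copy, and put $\theta_i=(1+\delta)t_i/k$. Then $\sum\theta_i\le W$. From $e^y\ge1+y$ we get
$$\nu(u_i)e^{-\theta_i}\ \ge\ \begin{cases}\lambda\big(1+\ln(\nu(u_i)/\lambda)-\theta_i\big)&\text{for } i<M,\\ \nu(u_i)-\lambda\theta_i&\text{for } i\ge M.\end{cases}$$
Summing,
$$\sum_i\nu(u_i)e^{-\theta_i}\ \ge\ \lambda M+\sum_{i\ge M}\nu(u_i).$$
The first term on the right is at least $(1-O(\delta))me^{-b}\sigma(b)/\sigma'(b)$. The second is $(1-o(1))(z_M-z_J)\ge(1-O(\delta))me^{-b}$. Each copy contributes at least $m^{2\delta}$ to the right-hand side, so the errors $n_i^\delta$ of Lemma 3(b) are negligible.

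Thus any $t$ sets leave $x\ge(1-O(\delta))X$ elements uncovered. Every run therefore has more than $t$ steps, and its $t$th tree shows that $\bar\rho\le\tau(x)/t$. □

## 4. Main results

We begin with the limit on all efficient algorithms.

**Theorem 5.** *Let $I$ be regular and $\varepsilon>0$. Unless $P=NP$, no polynomial-time algorithm has ratio $(1-\varepsilon)R_I(m)$ for all large $m$, for either rate.*

**Proof.** If the system of Lemma 4 does not cover its universe, then $\psi$ is unsatisfiable. Otherwise it defines a Set Cover sample. Since $\rho^*\le\bar\rho$, cases (a) and (b) are separated, for both rates, by the factor
$$\Gamma=(1-O(\delta))\,T\big/\tau\big((1-O(\delta))X\big).$$
It suffices to arrange $\Gamma\ge(1-\varepsilon/2)R_I(m)$, because the rate of the algorithm's run then decides $\psi$.

Suppose $\beta=0$. By Lemma 1(ii), a search over a geometric grid finds $b\le(1-3\delta)U$ with $F(b)\ge(1-O(\delta))\Lambda$. Then $b\ge F(b)\to\infty$. Also $\phi(U)=m^{-o(1)}$, so $\nu(b')\ge m^{3\delta-o(1)}$ and Lemma 4 applies.

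By (2), $\sigma(b)\ge\sigma'(b-1)\ge\sigma'(b)/2$. Hence $(1-O(\delta))X\ge me^{-b}$, and by (3) the denominator of $\Gamma$ is at most $(1+o(1))\sigma(b)$. Moreover,
$$T\ge\int_0^b(b-u)\sigma'(u)\,du=F(b)\sigma(b).$$
Therefore $\Gamma\ge(1-O(\delta))\Lambda$.

Suppose $\beta>0$, and take $b$ constant, so that $\nu(b')=\Theta(m)$. As $m\to\infty$, (2) gives $\sigma'(u)/\sigma'(0)\to e^{\beta u}$ and $\ln(\nu(u)/\nu(b))\to(1+\beta)(b-u)$ on $[0,b]$. Letting $m\to\infty$, then $\delta\to0$, then $b\to\infty$, we find
$$\frac T{\sigma'(0)}\sim\frac{1+\beta}{\beta^2}\,e^{\beta b},\qquad X\sim\Big(1+\frac1\beta\Big)me^{-b},\qquad \frac{\tau((1-O(\delta))X)}{\sigma'(0)}\sim\frac{e^{\beta b}}\beta\Big(1+\frac1\beta\Big)^{-\beta}.$$
So suitable constants $b$ and $\delta$ bring $\Gamma$ arbitrarily close to $(1+1/\beta)^{1+\beta}$. □

When $\beta=0$, this bound is attained by **TD** itself. In the next two proofs we assume that no single set covers the universe, since **TD** is otherwise optimal.

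**Theorem 6.** *If $\beta=0$, then* **TD** *has ratio $(1+o(1))\Lambda(m)$ for the geometric rate.*

**Proof.** Fix $0<\eta<\frac12$, and put $L=\ln(1/\eta)$ and $c=(1+\eta)/(1-\eta)$. Choose a constant $Y\ge1/\eta$ such that

- $\chi(y)$ and $\phi(\ln y)$ are within a factor $1+\eta$ of each other for $y\ge\eta Y$;
- $\phi(v-L)\le2\phi(v)$ for $v\ge\ln Y$.

Let $1-e^{-r}$ be the optimal rate. Put $r'=r/(1+\eta)$ and $J(u)=\lceil\sigma(u)/r'\rceil-\frac12$. Let $x_t$ be the number of uncovered elements after $t$ steps of **TD**, and $u_t=\ln(m/x_t)$. The first step is best possible, so $\tau(x_1)\ge r$.

Consider $t\ge1$ with $x_t\ge Y$, and write $b=u_t$. Note that $r'\le\sigma(u_1)\le\sigma(b)$. For $s<t$, Lemma 2 applies to the $x_s$ uncovered elements with $j=\lceil\sigma(u_s+L)/r'\rceil$. Since $-\ln(1-z)\ge(1/z-1/2)^{-1}$,
$$\frac1{u_{s+1}-u_s}\le\frac j{1-\eta}-\frac12\le c\Big(j-\frac12\Big)=c\,J(u_s+L).$$
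As $J$ is non-decreasing, summing over $1\le s<t$ gives
$$t-1\le c\int_{u_1+L}^{b+L}J(u)\,du. \tag{7}$$

The part of this integral below $b$ is at most $\int_{u_1}^bJ$. Substitute $v=\sigma(u)/r'$. Then $du=\omega(v)\,dv$, where $\omega$ is positive and non-increasing because $\sigma$ is convex. For every $y\ge1$,
$$\int_1^y\Big(\lceil v\rceil-\frac12\Big)dv\le\frac{y^2}2+\frac18-\frac12\le\int_0^yv\,dv .$$
An inequality between all partial integrals is preserved by a non-increasing positive weight. Hence
$$\int_{u_1}^bJ\le\frac1{r'}\int_0^b\sigma\le\frac{\Lambda\sigma(b)}{r'}.$$

The part of the range of (7) above $b$ has length at most $\min(L,b)$. We have $\sigma'(u+L)\le2\sigma'(u)$ on $[0,b]$, and so
$$\sigma(b+L)\le2L\sigma'(0)+2\sigma(b)\le2(L/b+1)\sigma(b).$$
This part therefore contributes at most $\min(L,b)\,(\sigma(b+L)+r')/r'\le5L\sigma(b)/r'$.

Together these bounds give $rt\le R\,\tau(x_t)$, where $R=(1+\eta)^2\big(1+c(\Lambda+5L)\big)$. At most $Y$ values of $t$ have $1\le x_t<Y$, and $r\le\tau(x_t)$ for all $t\ge1$. So $rt\le(R+Y)\tau(x_t)$ throughout the run. The geometric rate of **TD** is thus at least
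$$1-e^{-r/(R+Y)}\ge(1-e^{-r})/(R+Y).$$
Since $\Lambda\to\infty$ and $\eta$ is arbitrary, the theorem follows. □

For the remaining cases we allow a bounded search at the root. The algorithm $\mathbf{TD}_C$ tries every sequence of at most $C$ initial splits of the impure leaf, completes each with **TD**, and returns the best run.

**Theorem 7.** *For every $\varepsilon>0$ there is a constant $C$ such that, for large $m$, $\mathbf{TD}_C$ has ratio*

(i) *$(1+\varepsilon)(1+1/\beta)^{1+\beta}$ for either rate, if $\beta>0$;*

(ii) *$(1+\varepsilon)\Lambda^*(m)$ for the stepwise rate, if $\beta=0$.*

**Proof.** Take an optimal run, of rate $\rho=1-e^{-r}\le r$. We may assume that it never splits a pure leaf. If it has at most $C$ steps, it is found. Otherwise, consider the candidate that shares its first $C$ steps. To obtain a ratio $R\ge1$, it suffices that each later step of the candidate have relative decrease at least $\rho/R$.

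At such a step, with $x$ elements uncovered, we have $\tau(x)\ge Cr$. So $\lceil\tau(\eta x)/r\rceil\le(1+1/C)\tau(\eta x)/r$ for any $0<\eta<1$. By Lemma 2 and (1), the relative decrease is at least
$$\frac{\rho\,(1-\eta)}{1+1/C}\cdot\frac{\chi(x)}{\tau(\eta x)}. \tag{8}$$
For $x$ below any fixed constant, it is also at least a positive constant, because the step covers at least one element.

If $\beta>0$, then as $x\to\infty$,
$$\tau(\eta x)\le\int_{\eta x}^\infty\chi(y)\frac{dy}y\sim\frac{\eta^{-\beta}\chi(x)}\beta .$$
With $\eta=\beta/(1+\beta)$ we have $\beta(1-\eta)\eta^\beta=(1+1/\beta)^{-1-\beta}$, so (8) handles all large $x$. Moreover, $\rho\le\tau(1)/C$, and $\tau(1)$ is bounded independently of $m$. Taking $C$ large therefore handles bounded $x$.

If $\beta=0$, take $\eta$ small, and $L$ and $Y$ as in the previous proof. For $x\ge Y$ and $b=\ln(m/x)$,
$$\frac{\tau(\eta x)}{\chi(x)}\le(1+\eta)^2\,\frac{\sigma(b+L)}{\sigma'(b)}\le(1+\eta)^2(\Lambda^*+2L).$$
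Since $\Lambda^*\to\infty$, both the term $2L$ and the steps with $x<Y$ are harmless. □

For Gini index, neither the search nor the $\varepsilon$ is needed.

**Theorem 8.** *For Gini index, on every Set Cover sample, the stepwise rate of* **TD** *is at least a quarter of the optimal geometric rate. In particular,* **TD** *has ratio $4$ for both rates.*

**Proof.** Let $\rho$ be the optimal geometric rate. Let $y_j$ be the number of elements that an optimal run leaves uncovered after $j$ steps, with $y_j=0$ after its end. From $y_j/(1+y_j)\le(1-\rho)^j$ and Bernoulli's inequality, $y_j\le(1/\rho-1)/j$.

Consider a step of **TD** from $x$ to $x'=x-d$ uncovered elements. Its relative decrease is $d/(x(1+x'))$. No set covers more than $d$ of the $x$ elements, so $x\le y_j+jd$. Hence $1/\rho\ge1+j(x-jd)$ for all $j\ge1$.

Choose a positive integer $j$ within $\frac12$ of $x/(2d)$. Then $j(x-jd)\ge(x^2-d^2)/(4d)$, and so
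$$4d/\rho\ \ge\ 4d+x'(x+d)\ \ge\ d+x'+xx'\ =\ x(1+x').\qquad\square$$

**Corollary 9.** *For every regular $I$, the threshold for the geometric rate is $R_I(m)$. For the usual criteria,* **TD** *attains it, and the best polynomial-time ratios are as follows, up to a factor $1\pm\varepsilon$ and unless $P=NP$.*

| Criterion | Geometric rate | Stepwise rate |
|---|---|---|
| Gini | $4$ | $4$ |
| Entropy | $\kappa\ln m$ | between $\kappa\ln m$ and $e^{-1}\ln m$ |
| Matsushita | $\frac12\ln m$ | between $\frac12\ln m$ and $\ln m$ |

*Here*
$$\kappa=\max_{s>0}\Big(\frac{1-e^{-s}}s-e^{-s}\Big)=0.2984\ldots$$

**Proof.** By Theorems 5–8, it only remains to compute $\Lambda$ and $\Lambda^*$. For Matsushita error, $\sigma$ is linear, so $F(b)=b/2$ and $\sigma(b)/\sigma'(b)=b$.

For entropy, put $s=\sigma(b)=\ln\frac{1+U}{1+U-b}$, which ranges over $(0,\ln(1+U)]$. Then
$$F(b)=(1+U)\Big(\frac{1-e^{-s}}s-e^{-s}\Big),\qquad\frac{\sigma(b)}{\sigma'(b)}=(1+U)\,se^{-s}.$$
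The first expression is largest at the positive root $s=1.793\ldots$ of $e^s=1+s+s^2$, and the second at $s=1$. □

Since $e^{-1}<\frac12$, the three criteria are strictly ordered in both columns.

## 5. Extension of the results

Formula (4) applies to other criteria. Take the Tsallis entropies, with $I(z)$ proportional to $1-z^p-(1-z)^p$. Writing $z=1/(1+x)$, we have $\chi(x)=(1-z)(1-zI'(z)/I(z))$. For $0<p<1$ this tends to $1-p$, so the threshold is $\frac12\ln m$. For $p>1$ it is asymptotic to a constant times $x^{1-\min(p,2)}$. The threshold is then $(p/(p-1))^p$ for $1<p\le2$, and $4$ for $p\ge2$. Shannon entropy, the limit $p\to1$, thus marks the transition between logarithmic and constant thresholds, and has a leading constant of its own.

Intermediate orders also occur. Let $I(z)$ be proportional to $z\big(1-e^{-\sqrt{\ln(1/z)}}\big)$ near zero, and extend it to an index function. We may take $\phi(v)=e^{-\sqrt{1+v}}/(2\sqrt{1+v})$, so $\beta=0$. Recall from the proof of Lemma 1 that $F(b)$ is a mean. On $[0,U]$ we have $-(\ln\phi)'\ge1/(2\sqrt{1+U})$, so comparison with an exponential law gives $F(b)\le2\sqrt{1+U}$. The slope bound is asymptotically an equality on $[U-U^{3/4},U]$, so $F(U^{3/4})\sim2\sqrt U$. The threshold is therefore $2\sqrt{\ln m}$.

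As in [13], trees may be replaced by branching programs, decision lists or symmetric functions, grown by one occurrence of a variable per step. A partition determined by $t$ variables keeps the negative example together with all elements that the corresponding sets leave uncovered. Each of these classes can also isolate exactly that cell. The optimal geometric rate is thus the same in all of them, and so are its thresholds.

The guarantees for **TD** do depend on having only one negative example. Take two negative examples, with values $00$ and $11$ on two variables $v_1,v_2$. Add $2M$ positive examples with values $01$ and $2M$ with values $10$, where $M$ is even. One further variable equals $1$ exactly on $M$ positives of each kind. Match the other positives in $M$ pairs of opposite kinds, and give each pair a variable of its own.

On this sample $v_1$ and $v_2$ never bring any gain to **TD**. It takes the large set and then removes one pair at a time. After $1+M/2$ steps the index has been multiplied by $g(M/2)/g(2M)$, so $\bar\rho=O(\chi(M)/M)$. Testing the large set, then $v_1$, then $v_2$ on both sides, ends in four steps with $\bar\rho=\Omega(\chi(M))$. So with two negative examples, **TD** has ratio $\Omega(m)$ for the geometric rate of every regular criterion.

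## 6. Discussion and conclusion

The ranking of [13] and ours reflect different properties of the same function $\chi$. The rates guaranteed in [13] have order $\chi(m)/c^*$, and so favour criteria for which $\chi$ is large. The approximation threshold depends on how quickly $\chi$ varies. For Gini index, a given rate is in effect decided within a bounded range of scales, and the loss is a constant. For Matsushita error, all scales weigh equally and the losses accumulate. By Lemma 1(i), no regular criterion has an asymptotically larger threshold.

This does not make Gini trees better than Matsushita trees: on these samples they are the same tree. It shows that this one tree comes as close to the best geometric rate as polynomial time allows in the worst case, for all three criteria at once.

We have not determined the leading constant for the stepwise rate when $\beta=0$. It lies between $\Lambda$ and $\Lambda^*\le2\Lambda$. Our lower bound only counts the steps needed to reach a given number of uncovered elements, and Theorem 6 shows that such an argument cannot go beyond $\Lambda$. Whether an efficient algorithm can slow down its early steps so as to speed up its worst one remains open.

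## References

[1] N. Bansal, J. Batra, M. Farhadi, P. Tetali, Improved approximations for min sum vertex cover and generalized min sum set cover, in: Proc. SODA, 2021; arXiv:2007.09172.

[2] L. Breiman, J.H. Friedman, R.A. Olshen, C.J. Stone, Classification and Regression Trees, Wadsworth, 1984.

[3] J. Cardinal, C. Dumeunier, Set covering problems with general objective functions, arXiv:0802.2184, 2008.

[4] V. Chvátal, A greedy heuristic for the set-covering problem, Math. Oper. Res. 4 (1979) 233–235.

[5] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proc. STOC, 2014; arXiv:1305.1979.

[6] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[7] U. Feige, L. Lovász, P. Tetali, Approximating min sum set cover, Algorithmica 40 (2004) 219–234.

[8] D. Golovin, A. Gupta, A. Kumar, K. Tangwongsan, All-norms and all-$L_p$-norms approximation algorithms, in: Proc. FSTTCS, 2008.

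[9] M. Kearns, Y. Mansour, On the boosting ability of top-down decision tree learning algorithms, J. Comput. System Sci. 58 (1999) 109–128.

[10] D. Moshkovitz, The projection games conjecture and the NP-hardness of ln n-approximating set-cover, Theory Comput. 11 (2015) 221–235.

[11] D. Moshkovitz, R. Raz, Two-query PCP with subconstant error, J. ACM 57 (5) (2010).

[12] M. Naor, L.J. Schulman, A. Srinivasan, Splitters and near-optimal derandomization, in: Proc. FOCS, 1995, pp. 182–191.

[13] R. Nock, F. Nielsen, On domain-partitioning induction criteria: worst-case bounds for the worst-case based, Theoret. Comput. Sci. 321 (2004) 371–382.

[14] J.R. Quinlan, C4.5: Programs for Machine Learning, Morgan Kaufmann, 1993.

[15] A. Rubinstein, J. Zhao, Budget-smoothed analysis for submodular maximization, in: Proc. ITCS, 2022; arXiv:2102.05782.
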